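# The Risk of a Clipped Gaussian Sets the Order of the Worst-Case Duality Gap in Nonconvex Resource Allocation with Averaged Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case Lagrangian duality gap of nonconvex resource allocation with $N$ risk constraints. Each service is an average of $T$ separately controlled terms in $[0,1]$, the initial state is nonatomic, and the utility is concave, nondecreasing and 1-Lipschitz in the sup norm. The answer holds for every law-invariant coherent risk measure $\rho$, and involves only the risk of $G_\kappa$, a standard Gaussian clipped at $\pm\sqrt\kappa$. If the whole state is seen before deciding and $N\ge2$, the gap has order $\sqrt{\min\{N,T\}}\,\rho(G_\kappa)/T$, where $\kappa=\min\{T,\log(e+N/T)\}$. If the state is revealed over time and $T\ge N\ge4$, it has order $(\sqrt N\rho(G_1)+\sqrt{\log N}\,\rho(G_T))/T$. The lower bounds use binary decisions and the max-min utility. The upper bounds extend to all risk measures with bounded envelopes.

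**Notation:** The letters $c,C$ denote positive universal constants, which may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. We write $a\wedge b=\min\{a,b\}$. The variable $G$ is standard Gaussian, and $G_\kappa=(|G|\wedge\sqrt\kappa)\operatorname{sgn}G$. The quantile function of $Z$ is $Q_Z$, and $\mathrm{CVaR}^\beta(Z)=\beta^{-1}\int_{1-\beta}^1Q_Z$. The subgaussian norm is $\|Z\|_\psi=\inf\{s>0:\mathbb E e^{Z^2/s^2}\le2\}$. Risk measures act on losses.

## 1 Introduction and Problem Setting

Let $H=(H_1,\dots,H_T)$ be a random state with Euclidean components and an arbitrary joint law, and put $H^t=(H_1,\dots,H_t)$. A policy $p=(p_1,\dots,p_T)$ delivers to $N$ users the service vector

$$F(p)=\frac1T\sum_{t=1}^T f_t\big(p_t(H^t),H^t\big),$$

where the $f_t$ need not be concave or continuous. We study the program

$$\begin{array}{ll}\underset{x,\,p}{\text{maximize}}&g^o(x)\\ \text{subject to}&x_i\le-\rho_i(-F_i(p)),\quad i=1,\dots,N,\\ &g(x)\ge0,\quad (x,p)\in\mathcal X\times\Pi,\end{array}\tag{RCP}$$

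with $g^o,g$ concave and $\mathcal X$ convex. We call the general problem *causal*; here $t$ may index time slots. We call it *static* if $H_2,\dots,H_T$ are constant, so that every decision sees the whole state; here $t$ may index subcarriers.

The static problem belongs to the class introduced by Kalogerias [2022], and for $T=1$ it is that class with bounded services. That paper claims a zero duality gap on nonatomic spaces for all risk measures with bounded envelopes, extending the risk-neutral theory of Luo and Zhang [2008] and Ribeiro [2012]. Its revision [Kalogerias and Pougkakiotis, 2026] refutes the claim with a mean-CVaR example. It recovers strong duality when the service is integrated over a conditionally nonatomic part of the state before its risk is measured.

Replacing that nonatomic part by a uniform variable on $T$ points gives our static problem. The known results thus describe two extremes: a counterexample without averaging, and zero gap with infinite averaging. We determine how much of the zero-gap claim survives finite averaging, for each law-invariant coherent risk measure, and how much more is lost to causality.

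Two standard arguments give partial answers for a fixed bounded envelope. The Shapley–Folkman lemma, applied in each state as in [Aubin and Ekeland, 1976], gives $O(N/T)$, but its rounding is not causal. Independent time sharing is causal and gives $O(1/\sqrt T)$; see [Kerdreux et al., 2017] for related sampling estimates. On the negative side, Acciaio and Svindland [2013] show that the mean is the only normalized law-invariant convex risk measure that is convex under mixing of distributions.

Our tools come from vector balancing. The static upper bound uses partial coloring [Spencer, 1985; Gluskin, 1989; Giannopoulos, 1997]. The causal upper bound uses the coupled stationary walks of Aden-Ali [2026], which build on [Liu et al., 2022], in the Metropolis form of Altschuler and Tikhomirov [2026]. Their theorems do not suffice here. The Gaussian walk gives $\sqrt N\rho(G)/T$, which multiplies two effects that turn out to add. The compactly supported walk has a failure bound proportional to the horizon. Section 4.2 therefore constructs a suitable invariant density. The causal lower bound combines the orthogonal adversary of Spencer [1977] with the device of guessing the player's signs, as in [Kulkarni et al., 2024].

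## 2 Lagrangian Duality

Write $U_i(p)=-\rho_i(-F_i(p))$. Let $\mathsf P^*$ be the value of (RCP), and let

$$\mathsf D^*=\inf_{\lambda\ge0}\ \sup_{(x,p)\in\mathcal X\times\Pi}\ g^o(x)+\langle\lambda_g,g(x)\rangle+\langle\lambda_\rho,U(p)-x\rangle .$$

Define the achievable region and its nonconvexity by

$$\mathcal R=\{x:x\le U(p)\text{ for some }p\in\Pi\},\qquad \Delta=\inf\{\delta\ge0:\operatorname{conv}\mathcal R-\delta\mathbf 1\subseteq\mathcal R\}.$$

A worst-case gap requires a scale. Call (RCP) *normalized* if $\mathcal X=\mathbb R^N$, the constraint $g$ is absent, and $g^o$ is nondecreasing and 1-Lipschitz in the sup norm. Normalized problems satisfy Slater's condition.

**Lemma 1 (Gap and Nonconvexity).** *Suppose that $\bar x\in\mathcal X$, $g(\bar x)>0$ and $\bar x+s\mathbf 1\in\mathcal R$ for some $s>0$. Then*

$$\mathsf D^*=\sup\{g^o(x):x\in\mathcal X\cap\operatorname{conv}\mathcal R,\ g(x)\ge0\}.\tag{1}$$

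*For normalized problems, $\mathsf D^*-\mathsf P^*\le\Delta$. In general, if $\mathsf P^*$ is finite and $\Delta<s$, then*

$$\mathsf D^*-\mathsf P^*\le\frac{\Delta}{s-\Delta}\big(\mathsf P^*-g^o(\bar x)\big).$$

*Proof.* Replacing $U(p)$ by a variable $y\in\operatorname{conv}\mathcal R$ leaves the dual function unchanged. The resulting program is convex and strictly feasible, which gives (1). The normalized bound follows at once.

For the last claim, let $x$ be feasible in (1) and let $\Delta/s<\theta<1$. The point $x_\theta=(1-\theta)x+\theta\bar x$ satisfies $x_\theta+\theta s\mathbf 1\in\operatorname{conv}\mathcal R$, so $x_\theta\in\mathcal R$. Hence $\mathsf P^*\ge(1-\theta)\mathsf D^*+\theta g^o(\bar x)$. Let $\theta\downarrow\Delta/s$. ∎

## 3 Main Results

**Assumption 1 (Averaged Services).**

1. *The law of $H_1$ is nonatomic.*
2. *$\Pi=\Pi_1\times\dots\times\Pi_T$. Each $\Pi_t$ is a nonempty set of Borel functions of $H^t$, closed under pasting along events determined by $H^t$.*
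3. *Each $f_t$ is Borel with values in $[0,1]^N$.*
4. *For bounded $Z$, $\rho_i(Z)=\sup_{\zeta\in\mathbb A_i}\mathbb E\{\zeta Z\}$, where $\mathbb A_i$ is a nonempty bounded subset of $\mathcal L_1$.*

Condition 4 covers the uniformly bounded envelopes of [Kalogerias, 2022]. It also covers all law-invariant coherent risk measures on $\mathcal L_\infty$. By [Kusuoka, 2001; Jouini et al., 2006], these are exactly the functionals

$$\rho(Z)=\sup_{\mu\in\mathfrak M}\int\mathrm{CVaR}^\beta(Z)\,d\mu(\beta),\tag{2}$$

where $\mathfrak M$ is a nonempty set of probability measures on $(0,1]$.

For such a $\rho$, let $\Gamma_{\rm c}(\rho,N,T)$ be the supremum of $\mathsf D^*-\mathsf P^*$ over normalized problems satisfying Assumption 1 with all $\rho_i=\rho$. Let $\Gamma_{\rm s}(\rho,N,T)$ be the supremum over the static ones. The constants below do not depend on $\rho$, $N$ or $T$.

**Theorem 1 (Static Gap).** *For every law-invariant coherent $\rho$, every $N\ge2$ and every $T\ge1$,*

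$$\Gamma_{\rm s}(\rho,N,T)\asymp\frac{\sqrt{N\wedge T}}{T}\,\rho(G_\kappa),\qquad\kappa=T\wedge\log(e+N/T).$$

**Theorem 2 (Causal Gap).** *For every law-invariant coherent $\rho$ and all $T\ge N\ge4$,*

$$\Gamma_{\rm c}(\rho,N,T)\asymp\frac{\sqrt N\,\rho(G_1)+\sqrt{\log N}\,\rho(G_T)}{T}.$$

Both lower bounds are attained with binary decisions and $g^o(x)=\min_ix_i$. By (2), $\rho(G_1)>0$ unless $\rho$ is the expectation. So for any other $\rho$ in this class, no finite amount of averaging removes the gap.

For $T\ge N\ge4$, the theorems give the following orders.

| Risk measure | $T\,\Gamma_{\rm s}$ | $T\,\Gamma_{\rm c}$ |
|---|---|---|
| Mean plus $\lambda$ times absolute deviation, $0\le\lambda\le1/2$ | $\lambda\sqrt N$ | $\lambda\sqrt N$ |
| $\mathrm{CVaR}^\beta$, $\beta\le1/2$ | $\sqrt N$ | $\sqrt N+\sqrt{(T\wedge\log(1/\beta))\log N}$ |
| Essential supremum | $\sqrt N$ | $\sqrt{T\log N}$ |

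For fixed $N\ge4$, the worst causal gap is $O(1/T)$ **if and only if** $\sup_T\rho(G_T)<\infty$. This identifies how far boundedness of the envelope can be relaxed without losing that rate. Every intermediate power also occurs. For $0<\alpha<1/2$, mixing $\mathrm{CVaR}^{e^{-k}}$, $k\ge1$, with weights proportional to $k^{-1-\alpha}$ gives a causal gap of order $T^{-1/2-\alpha}$.

The upper bounds need neither law invariance nor monotonicity, and users may have different risk measures. Define

$$\bar\rho(Z)=\max_i\sup_{\zeta\in\mathbb A_i}\int_0^1Q_\zeta Q_Z .$$

**Theorem 3 (General Envelopes).** *Let Assumption 1 hold, with $N\ge2$ and $T\ge1$. Then*

$$\Delta\le C\,\frac{\sqrt N\,\bar\rho(G_1)+\sqrt{\log N}\,\bar\rho(G_T)}{T}.$$

*In the static case, also $\Delta\le C\sqrt{N\wedge T}\,\bar\rho(G_\kappa)/T$, with $\kappa$ as in Theorem 1.*

Suppose that all envelopes satisfy $|\zeta|\le\gamma$ and $\mathbb E|\zeta|\le1$, where $\gamma\ge2$. Then $\bar\rho(Z)\le\mathrm{CVaR}^{1/\gamma}(|Z|)$. The CVaR row of the table, with $\beta=1/\gamma$, is therefore the exact order over that whole class.

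Some restriction on $N$ in Theorem 2 is necessary.

**Proposition 1 (Two Users).** *Under Assumption 1, if $N=2$ and both risk measures are the essential supremum, then $\Delta\le1/T$.*

We do not determine the causal order in general for $N\le3$ or $T<N$. There we have the upper bound of Theorem 3 and the lower bound $\Gamma_{\rm c}\ge\Gamma_{\rm s}$.

## 4 Proof of Theorem 3

We round a convex combination of policies to a single policy, so that the rounding error has mean zero and small tails.

### 4.1 Preliminaries on the Convex Order

On a nonatomic space, $\int Q_\zeta Q_Z$ is the supremum of $\mathbb E\{\zeta Z'\}$ over all $Z'$ distributed as $Z$, and it is monotone in the convex order $\le_{\rm cx}$ [Föllmer and Schied, 2016, Section 4.5]. Thus $\rho_i\le\bar\rho$, and $\bar\rho$ is monotone for $\le_{\rm cx}$. If all $\rho_i$ equal a law-invariant $\rho$, then $\bar\rho=\rho$. Hence Theorem 3 and Lemma 1 imply the upper bounds in Theorems 1 and 2.

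If $X,Y$ are symmetric and $|X|$ is stochastically dominated by $|Y|$, then $X\le_{\rm cx}Y$. Indeed, $h(u)+h(-u)$ is nondecreasing in $u\ge0$ for convex $h$. Since $\mathbb E|G_1|\ge1/2$, this fact and conditional Jensen give

$$\operatorname{sgn}G\le_{\rm cx}2G_1\le_{\rm cx}2G_\kappa\qquad(\kappa\ge1).\tag{3}$$

Say that $Z$ has *type* $(a,\sigma,B)$ if $\mathbb EZ=0$ and the excess $V=(|Z|-a)_+$ satisfies $\|V\|_\psi\le\sigma$ and $V\le B$. A vector has a type if each coordinate has it. Types add under sums, scale under multiplication by positive constants, and are preserved under mixtures.

**Lemma 2 (Small Tails Imply Small Risk).** *If $Z$ has type $(a,\sigma,\sigma\sqrt\kappa)$ with $\kappa\ge1$, then $\bar\rho(Z)\le4a\,\bar\rho(G_1)+10\sigma\,\bar\rho(G_\kappa)$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, so that $Z\le_{\rm cx}Z-Z'$. For $u\ge0$,

$$\mathbb P\big(|Z-Z'|>2a+2\sigma(2+u)\big)\le2e^{-(2+u)^2}\le\tfrac14e^{-u^2}\le\mathbb P(|G|>u).$$

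The left side vanishes for $u\ge\sqrt\kappa$. Hence

$$Z-Z'\le_{\rm cx}(2a+4\sigma)\operatorname{sgn}G+2\sigma G_\kappa .$$

The two summands are comonotone, so their quantile functions add. Now apply (3). ∎

### 4.2 Balancing Bounded Vectors

Given $v_1,\dots,v_m\in[-1,1]^N$ and signs $\varepsilon_t$, write $S_t=\sum_{s\le t}\varepsilon_sv_s$. A randomized signing is *online* if $\varepsilon_t$ depends only on $v_1,\dots,v_t$ and a random seed. We use the following coupling.

**Theorem 4 ([Aden-Ali, 2026, Lemma 6]).** *Suppose $0\le\alpha_j^\pm\le1/3$ and $\alpha_j^++\alpha_j^-\ge1/3$ for $j=1,2,3$. There are random $\delta_j\in\{-1,0,1\}$ with $\mathbb P(\delta_j=\pm1)=\alpha_j^\pm$ and $\delta_1+\delta_2+\delta_3\in\{-1,1\}$ surely.*

**Lemma 3 (Online Signs).** *For $N\ge2$ and $m\ge1$, there is an online signing such that, for every fixed input sequence, $S_m$ has type $(C\sqrt N,\,C\sqrt{\log N},\,C\sqrt{m\log N})$.*

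*Proof. Step 1: a potential with bounded second differences.* We smooth the cosine-squared density used by Smirnov and Vershynin [2026]. Set $\theta=1/(8\sqrt N)$, $r=\pi/(2\theta)$ and $q=2+\log N$. Let $h(z)=-2\log\cos(\theta z)$ on $(-r,r)$, and $h=\infty$ elsewhere. Define

$$\Psi_0(z)=\sum_ih(z_i),\qquad\Psi_1(x)=\min_z\Big\{\Psi_0(z)+\tfrac12\|x-z\|_2\Big\},\qquad\Psi_2(x)=\frac{(\|x\|_q-er)_+^2}{2e^2q}.$$

For $v\in[-1,1]^N$, write $D_v\Psi(x)=\Psi(x+v)+\Psi(x-v)-2\Psi(x)$.

Let $z$ attain the minimum defining $\Psi_1(x)$. Then $\|\nabla\Psi_0(z)\|_2\le1/2$, and so

$$\theta^2\sum_i\sec^2(\theta z_i)=\theta^2N+\tfrac14\|\nabla\Psi_0(z)\|_2^2\le\tfrac5{64}.$$

In particular $\cos(\theta z_i)>\theta$, so $z\pm v\in(-r,r)^N$. Using $z\pm v$ as candidates at $x\pm v$ gives

$$D_v\Psi_1(x)\le D_v\Psi_0(z)=-2\log\prod_i\Big(1-\frac{\sin^2(\theta v_i)}{\cos^2(\theta z_i)}\Big)\le-2\log\frac{59}{64}<\frac15 .$$

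The numerator of $\Psi_2$ is the squared $\ell_q$-distance to a ball. For $q\ge2$ one has

$$\|y+v\|_q^2+\|y-v\|_q^2\le2\|y\|_q^2+2(q-1)\|v\|_q^2$$

[Ball et al., 1994]. Take $y$ to be $x$ minus its nearest point in the ball. Since $\|v\|_q\le e$, we get $D_v\Psi_2\le1$. Thus

$$D_v(\Psi_1+\Psi_2)(x)<\log4\quad\text{for all }x\in\mathbb R^N,\ v\in[-1,1]^N.\tag{4}$$

*Step 2: concentration.* Note that $\int e^{-h}=r$. Let $h_s(x)=\min_z\{h(z)+(x-z)^2/(2s)\}$. The substitution $x=z+sh'(z)$, under which $z$ is the minimizer, gives

$$\int e^{-h_s}\le\int_{-r}^re^{-h}(1+sh'')=r(1+4\theta^2s).$$

For $u\ge0$, the integer $j=\lfloor u\rfloor+1$ satisfies $u^2/(2j)+j/2\le u+1/2$. Applying this to $u=\|x-z\|_2/2$ yields

$$e^{-\Psi_1(x)}\le e^{1/2}\sum_{j\ge1}e^{-j/2}\prod_ie^{-h_{4j}(x_i)}.$$

Consequently,

$$\int e^{-\Psi_1}\le e^{1/2}r^N\sum_{j\ge1}e^{-j/2}\Big(1+\frac j{4N}\Big)^N\le e^{1/2}r^N\sum_{j\ge1}e^{-j/4}\le6r^N .$$

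On $(-r,r)^N$ we have $\Psi_1\le\Psi_0$ and $\Psi_2=0$, so $\int e^{-\Psi_1-\Psi_2}\ge r^N$. Let $\varphi$ be the probability density proportional to $e^{-\Psi_1-\Psi_2}$. For $X\sim\varphi$ it follows that $\mathbb Ee^{\Psi_2(X)}\le6$. As $6^{1/3}<2$,

$$\big\|(\|X\|_\infty-er)_+\big\|_\psi\le e\sqrt{6q}.$$

*Step 3: the walk.* Start three points $X^1,X^2,X^3$ with law $\varphi$. When $v_t$ arrives, put

$$\alpha_j^\pm=\tfrac13\min\{1,\varphi(X^j\pm v_t)/\varphi(X^j)\}.$$

By (4), the two density ratios have product at least $1/4$, hence sum at least $1$. So $\alpha_j^++\alpha_j^-\ge1/3$. Draw the $\delta_j$ from Theorem 4, move $X^j$ by $\delta_jv_t$, and output $\varepsilon_t=\sum_j\delta_j$.

Each point performs a Metropolis step and keeps the law $\varphi$. Thus $S_t$ is a signed sum of six vectors with law $\varphi$. With $a=6er$ and $\sigma=6e\sqrt{6q}$,

$$\big\|(\|S_t\|_\infty-a)_+\big\|_\psi\le\sigma\quad\text{for every }t.\tag{5}$$

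*Step 4: a sure bound.* Abandon the walk the first time $\|S_t\|_\infty>a+2\sigma\sqrt m$. By (5), this happens with probability at most $2me^{-4m}\le e^{-3m}$.

From then on, choose each sign to minimize $\sum_i\cosh(\eta S'_i)$, where $S'$ is the signed sum since the switch. This potential grows by a factor at most $e^{\eta^2/2}$ per step. Taking $\eta=\sqrt{2\log(2N)/m}$ gives $\|S'\|_\infty\le\sqrt{2m\log(2N)}\le\sigma\sqrt m$.

The final excess $V=(\|S_m\|_\infty-a)_+$ is therefore at most $4\sigma\sqrt m$, and

$$\mathbb Ee^{V^2/(16\sigma^2)}\le2^{1/16}+e^me^{-3m}<2 .$$

Finally, multiply all outputs by one independent uniform sign, so that the mean is zero. ∎

**Lemma 4 (Offline Signs).** *If all vectors are known in advance, there is a random signing for which $S_m$ has type $(C\sqrt N,0,0)$. There is another for which it has type $(0,\,C\sqrt m,\,C\sqrt{m\log(e+N/m)})$.*

*Proof.* The first claim is a form of Spencer's theorem. By (5), some signing has $\|S_m\|_\infty\le a+\sigma\le C\sqrt N$. Multiply it by a uniform sign.

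For the second, let $A$ have columns $v_t$, and fix a probability vector $\lambda$ on the rows. Let $\|y\|_\lambda$ be the subgaussian norm of $y_i$ with $i\sim\lambda$. Let $\nu$ be standard Gaussian measure on $\mathbb R^m$.

Markov's inequality, applied to $\sum_i\lambda_i(e^{(Ax)_i^2/(25m)}-1)$, shows that $\{\|Ax\|_\lambda\le5\sqrt m\}$ has measure at least $0.95>e^{-1/16}$. Each slab

$$|(Ax)_i|\le\sqrt{2m\log(2+32N/m)}$$

has measure at least $e^{-m/(16N)}$. A symmetric convex set and a symmetric slab are positively correlated under $\nu$ [Khatri, 1967; Šidák, 1967]. Hence the intersection $K$ of these $N+1$ sets has $\nu(K)\ge e^{-m/8}$.

By symmetry of $K$, we have $\nu(K+\varepsilon/2)\ge e^{-m/8}\nu(K)$ for each sign vector $\varepsilon$. Some point therefore lies in at least $2^me^{-m/4}>e^{0.44m}$ of these translates. A Hamming ball of radius $m/10$ has at most $e^{0.33m}$ points, so two of the corresponding sign vectors differ in more than $m/10$ places. Half their difference belongs to $2K\cap\{-1,0,1\}^m$. It assigns signs to more than a tenth of the vectors.

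Repeat on the unsigned vectors. After $j$ rounds at most $0.9^jm$ remain, so the errors are summable. We obtain a full signing with

$$\|A\varepsilon\|_\infty\le C\sqrt{m\log(e+N/m)},\qquad\sum_i\lambda_ie^{(A\varepsilon)_i^2/(C^2m)}\le2 .$$

Apply the minimax theorem to the finite set of signings satisfying the first inequality. It gives a distribution on that set with $\mathbb Ee^{(A\varepsilon)_i^2/(C^2m)}\le2$ for every $i$. Multiply by a uniform sign. ∎

### 4.3 Core of the Proof: Rounding a Mixture of Policies

Let $x\in\operatorname{conv}\mathcal R$. Up to an arbitrarily small error,

$$x\le2^{-n}\sum_{j=1}^{2^n}U(p^j)$$

for some list of policies, with repetitions allowed. Let $y_t^j$ be $f_t(p_t^j(H^t),H^t)$ rounded down to a grid of mesh $\eta$. The array $Y=(y_t^j)$ takes finitely many values.

Fix a value of $Y$. For each $t$, we select an index $J_t$ by a knockout tournament; this is a form of the dyadic rounding of Lovász et al. [1986]. Round $\ell=n,\dots,1$ pairs off the $2^\ell$ remaining indices. A match between $j$ and $j'$ submits $y_t^j-y_t^{j'}$ for signing, and $j$ wins if the sign is positive.

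One signing procedure handles round $\ell$ for all $t$, and different rounds use independent seeds. Procedure $\ell$ receives $2^{\ell-1}T$ vectors, which do not depend on its own seed. If $S^{(\ell)}$ is its signed sum, telescoping over the rounds gives

$$E:=\sum_t\Big(y_t^{J_t}-2^{-n}\sum_jy_t^j\Big)=\sum_{\ell=1}^n2^{-\ell}S^{(\ell)}.$$

In Lemmas 3 and 4, the type at $m=2^{\ell-1}T$ is at most $2^{\ell/2}$ times the type at $m=T$. Hence $E$ has three times the latter type. Also $|E_i|\le T$. These statements survive averaging over $Y$.

Using Lemma 3 for the signs and then Lemma 2, we get

$$\bar\rho(-E_i)\le C\big(\sqrt N\,\bar\rho(G_1)+\sqrt{\log N}\,\bar\rho(G_T)\big).$$

Here $J_t$ depends only on the seeds and on $Y$ up to time $t$. In the static case, use instead the first part of Lemma 4 if $T>N$, and the second if $T\le N$. This gives

$$\bar\rho(-E_i)\le C\sqrt{N\wedge T}\,\bar\rho(G_\kappa).$$

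It remains to remove the seeds, which we do as in [Dvoretzky et al., 1951]. The scheme is a mixture of finitely many deterministic rules $Y\mapsto(J_t)$, with weights $w_k$. The finite-dimensional vector measure $B\mapsto(\mathbb P(H_1\in B,Y=y))_y$ is nonatomic. By Lyapunov's convexity theorem, there is a Borel partition $(B_k)$ with

$$\mathbb P(H_1\in B_k,\,Y=y)=w_k\,\mathbb P(Y=y)\quad\text{for all }k,y.$$

Use rule $k$ when $H_1\in B_k$, and put $p_t=p_t^{J_t}$. Then $p\in\Pi$, and the law of $E$ is unchanged.

Finally, $F(p)$ is within $\eta$ of $2^{-n}\sum_jF(p^j)+E/T$ in every coordinate. Sublinearity of $\rho_i$ gives

$$U_i(p)\ge2^{-n}\sum_jU_i(p^j)-\frac{\bar\rho(-E_i)}T-\eta\sup_{\zeta\in\mathbb A_i}\mathbb E|\zeta| .$$

Let $\eta\downarrow0$. ∎

## 5 Proofs of the Lower Bounds

Fix $\rho$ as in (2). In each construction, $H_1$ includes an independent uniform variable. Thus $H_1$ is nonatomic and policies may randomize.

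### 5.1 Preliminaries on Tail Averages

For $0<b\le1/2$ and $u\ge0$,

$$\mathrm{CVaR}^b(|Z|)\ge u\min\Big\{1,\frac{\mathbb P(|Z|\ge u)}b\Big\},\qquad\mathrm{CVaR}^b(G_\kappa)\le\sqrt{\kappa\wedge2\log(1/b)}.\tag{6}$$

The second inequality follows from $\mathbb Ee^{\lambda G_\kappa}\le e^{\lambda^2/2}$ and Jensen's inequality.

A policy might sacrifice different users at different tail levels, whereas $\rho$ combines all levels for one user. The next lemma shows that it is enough to bound a fixed average over users at each level.

**Lemma 5 (Large Tails Imply Large Risk).** *Let $X_1,\dots,X_n$ be bounded, let $W$ be bounded and symmetric, and let $a\ge0$. Suppose that a probability vector $\lambda$ satisfies*

$$\sum_j\lambda_j\mathrm{CVaR}^b(|X_j|)\ge\mathrm{CVaR}^b(W)-a\quad\text{for all }b\in(0,1/2].$$

*Then $M:=\max_{j,\pm}\rho(\pm X_j)\ge\frac15\big(\rho(W)-a\,\rho(\operatorname{sgn}G)\big)$.*

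*Proof.* Since $\rho\ge\mathbb E$, we have $|\mathbb EX_j|\le M$. Put

$$s_\beta(Z)=\mathrm{CVaR}^\beta(Z)+\mathrm{CVaR}^\beta(-Z).$$

The quantile formula gives $s_1=0$ and $\beta s_\beta=(1-\beta)s_{1-\beta}$ for $0<\beta<1$.

Let $z$ be a median of $Z$. For $b\le1/2$,

$$s_b(Z)=\mathrm{CVaR}^b((Z-z)_+)+\mathrm{CVaR}^b((z-Z)_+)\ge\mathrm{CVaR}^b(|Z-z|)\ge|\mathbb EZ-z| .$$

Therefore $\mathrm{CVaR}^b(|Z|)\le2s_b(Z)+|\mathbb EZ|$. Since $s_b(\operatorname{sgn}G)=2$, the hypothesis yields

$$2\sum_j\lambda_js_\beta(X_j)\ge\tfrac12s_\beta(W)-\tfrac12(a+M)\,s_\beta(\operatorname{sgn}G)$$

for $\beta\le1/2$. The reflection identity extends this to all $\beta\in(0,1]$.

Integrate against $\mu\in\mathfrak M$. The left side is at most $4M$. Using symmetry of $W$ and taking the supremum over $\mu$ gives

$$4M\ge\rho(W)-(a+M)\rho(\operatorname{sgn}G).$$

Now use $\rho(\operatorname{sgn}G)\le1$. ∎

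### 5.2 Unavoidable Imbalance Implies a Duality Gap

Let $u_t=u_t(H^t)\in[-1,1]^n$, and suppose that **$\sum_tu_t$ is deterministic**. Choose $w_1,\dots,w_N\in\mathbb R^n$ with $\|w_i\|_1\le1$, whose convex hull contains $\pm e_j/3$ for every basis vector $e_j$. If $N\ge2n$, use the vectors $\pm e_j$. If $n=3$ and $N\ge4$, one may use

$$\tfrac13(1,1,1),\quad\tfrac13(1,-1,-1),\quad\tfrac13(-1,1,-1),\quad\tfrac13(-1,-1,1).$$

Repeat vectors if necessary. Allow all Borel decisions $\varepsilon_t(H^t)\in\{-1,1\}$, and set

$$f_{t,i}=\tfrac12-\tfrac12\varepsilon_t\langle w_i,u_t\rangle,\qquad g^o(x)=\min_ix_i .$$

The policies $\varepsilon\equiv1$ and $\varepsilon\equiv-1$ deliver deterministic services with average $\frac12\mathbf 1$. By (1), $\mathsf D^*\ge1/2$.

A policy with $X=\sum_t\varepsilon_tu_t$ has $U_i=\frac12-\rho(\langle w_i,X\rangle)/(2T)$. Convexity and homogeneity of $\rho$ now give

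$$\mathsf D^*-\mathsf P^*\ge\frac1{6T}\inf_\varepsilon\max_{j,\pm}\rho(\pm X_j).\tag{7}$$

One extra coordinate removes the requirement of a deterministic sum. For $N\ge4$ and $T\ge2$, put

$$d=\max\{2,\lfloor N/2\rfloor-1\},\qquad m=\lfloor T/2\rfloor .$$

Note that $N/4\le d\le N$.

**Lemma 6 (Reduction).** *Let $v_t(H^t)\in[-1,1]^d$ for $t\le m$, let $W$ be bounded and symmetric, and let $a\ge0$. Suppose that for all Borel signs $\varepsilon_t(H^t)$, the sum $Z=\sum_{t\le m}\varepsilon_tv_t$ satisfies*

$$\frac1d\sum_j\mathrm{CVaR}^b(|Z_j|)\ge\mathrm{CVaR}^b(W)-a\quad\text{for all }b\in(0,1/2].$$

*Then some normalized problem with state $H$ has*

$$\mathsf D^*-\mathsf P^*\ge\frac{\rho(W)-a\,\rho(\operatorname{sgn}G)}{60\,T}.$$

*Proof.* Take $n=d+1$ and $\bar v=m^{-1}\sum_{t\le m}v_t$. Set $u_t=(v_t,0)$ for $t\le m$ and $u_t=(-\bar v,1)$ for $m<t\le2m$. Set $u_T=0$ if $T$ is odd. Then $\sum_tu_t=(0,m)$.

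For $j\le d$ we have $X_j=Z_j-\bar v_jX_n$, so $|Z_j|\le|X_j|+|X_n|$. Lemma 5 therefore applies to $W/2$ and $a/2$, with $\lambda_n=1/2$ and $\lambda_j=1/(2d)$ for $j\le d$. Conclude by (7). ∎

*Remark 1.* Apart from the uniform variable, all states below are finite-valued. The attainable joint laws of these states and the decisions form a polytope. If $\rho$ has a uniformly bounded envelope, $U$ is continuous on that polytope, so $\{U(p):p\in\Pi\}$ is compact. The static examples then meet all six conditions of [Kalogerias, 2022, Assumption 1].

### 5.3 Proof of Theorem 1

First suppose that $T=1$ or $N\le3000$. Then $N\wedge T\le3000$ and $\kappa\le9$. Use (7) with $n=1$, $u_1=1$ and all other $u_t=0$. Every policy has $|X|=1$, so Lemma 5 with $W=G_\kappa/3$ and $a=0$ proves the claim.

Otherwise $d\ge32e^3$ and $m\ge1$. Set

$$r=m\wedge\Big\lfloor\frac d{32e^3}\Big\rfloor,\qquad K=r\wedge\Big\lfloor\frac13\log\frac d{32r}\Big\rfloor .$$

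Then $r\asymp N\wedge T$, $K\ge1$ and $K\ge c\kappa$. Let $v_1,\dots,v_r$ have independent uniform sign entries, all revealed in $H_1$. The remaining $v_t$ are zero.

Fix an integer $1\le k\le K$. Split a sum of $r$ independent uniform signs into $k$ blocks, each of size at least $r/(2k)$. By Paley–Zygmund and symmetry, each block sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. So the whole sum is at least $\sqrt{rk/8}$ with probability at least $e^{-3k}$.

Fix a set $I$ of more than $d/2$ coordinates. For a fixed sign vector, Chernoff's bound shows that at least $|I|e^{-3k}/2$ coordinates in $I$ satisfy $Z_j\ge\sqrt{rk/8}$, except with probability at most

$$\exp(-de^{-3k}/16)\le e^{-2r}.$$

With probability at least $1/2$, this holds for all $2^r$ sign vectors at once. Hence, under any policy, some $j\in I$ satisfies

$$\mathbb P\big(|Z_j|\ge\sqrt{rk/8}\big)\ge\tfrac14e^{-3k}\ge e^{-5k}.\tag{8}$$

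Since $I$ was arbitrary, at least half of all coordinates satisfy (8).

Given $b\le1/2$, choose $k=\max\{1,K\wedge\lfloor\frac15\log(1/b)\rfloor\}$. By (6) and (8),

$$\frac1d\sum_j\mathrm{CVaR}^b(|Z_j|)\ge c\sqrt{rk}\ge c\sqrt{N\wedge T}\;\mathrm{CVaR}^b(G_\kappa).$$

Lemma 6 with $W=c\sqrt{N\wedge T}\,G_\kappa$ and $a=0$ completes the proof. ∎

### 5.4 Proof of Theorem 2

Let $T\ge N\ge4$. Put

$$L=\max\{1,\lfloor\log_{16}(2d)\rfloor\},\qquad n_0=2\cdot4^{L-1},\qquad K=\lfloor m/L\rfloor .$$

Then $L\asymp\log N$, and $K\ge1$ because $L\le d\le m$.

*Step 1: an adversary that sees the signs.* Fix $k\ge1$. We construct vectors $z_t=z_t(\xi_1,\dots,\xi_{t-1})\in[-1,1]^{n_0}$, $t\le Lk$, such that every sign sequence $\xi$ satisfies

$$\Big\|\sum_{t\le Lk}\xi_tz_t\Big\|_\infty\ge L\sqrt{k/2}.\tag{9}$$

Use $L$ rounds of $k$ steps. In each round, start a planar point at the origin. At each step, choose a unit vector $\omega$ orthogonal to the point, and move the point by $\xi_t\omega$. At the end of the round its squared length is $k$, so one of its coordinates has absolute value at least $\sqrt{k/2}$.

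In the first round, group the $n_0$ coordinates in pairs, and give each pair the entries $(\omega_1,\omega_2)$. From each pair, retain a coordinate whose sum has absolute value at least $\sqrt{k/2}$. Call the sign of that sum its orientation.

In each later round, group the retained coordinates in fours. Give each group the entries $(\omega_1,\omega_2,-\omega_1,-\omega_2)$, multiplied by the respective orientations. All other entries are zero. In each group, some coordinate gains at least $\sqrt{k/2}$ in the direction of its orientation; retain one such coordinate. After $L$ rounds one coordinate remains, and it proves (9).

*Step 2: a state that guesses the signs.* The state $H_1$ reveals an integer $k\in\{1,\dots,K\}$, which takes each value $k$ with probability at least $2^{-k}$. It also reveals independent uniform labels $\ell(j)\in\{1,\dots,n_0\}$, $j\le d$. Let $H_{t+1}=\xi_t$ be independent uniform signs. Define

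$$v_{t,j}=z_{t,\ell(j)}(\xi_1,\dots,\xi_{t-1})\quad\text{for }t\le Lk,$$

and $v_t=0$ afterwards. The law of this state does not depend on the policy.

Because $\xi_t$ is independent of $H^t$, every policy satisfies

$$\mathbb P(\varepsilon_t=\xi_t\text{ for all }t\le Lk\mid H_1)=2^{-Lk}.$$

Fix a set $I$ of more than $d/2$ coordinates. Some label is absent from $I$ with probability at most $n_0(1-1/n_0)^{|I|}\le1/2$. For $L=1$ this uses $|I|\ge2$, and for $L\ge2$ it uses $|I|\ge n_0^2$.

Combine these facts with (9) and a union bound over $I$. For each $k\le K$, some $j\in I$ satisfies

$$\mathbb P\big(|Z_j|\ge L\sqrt{k/2}\big)\ge\frac{2^{-k-Lk}}{2d}\ge e^{-7Lk},$$

where we used $2d\le2^{8L}$. As before, at least half of all coordinates satisfy this inequality.

*Step 3: all tail levels.* For $b\le e^{-7L}$, choose $k=K\wedge\lfloor\log(1/b)/(7L)\rfloor$. By (6),

$$\frac1d\sum_j\mathrm{CVaR}^b(|Z_j|)\ge\frac L2\sqrt{k/2}\ge c\sqrt L\;\mathrm{CVaR}^b(G_T).$$

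For larger $b$, (6) gives $\sqrt L\,\mathrm{CVaR}^b(G_T)\le\sqrt{14}\,L$. Thus Lemma 6 applies with $W=c\sqrt L\,G_T$ and $a=CL$. Together with (3), it yields

$$T\,\Gamma_{\rm c}\ge c\sqrt L\,\rho(G_T)-CL\,\rho(G_1).$$

Theorem 1 gives $T\Gamma_{\rm c}\ge T\Gamma_{\rm s}\ge c\sqrt N\rho(G_1)$. Since $L\le C\sqrt N$, the subtracted term is at most $CT\Gamma_{\rm c}$. Hence both $\sqrt N\rho(G_1)$ and $\sqrt{\log N}\,\rho(G_T)$ are at most $CT\Gamma_{\rm c}$. ∎

## 6 Proof of Proposition 1

The argument is in the spirit of online division between two agents with known totals [Neoh et al., 2025].

Every $z\in\operatorname{conv}\mathcal R\subseteq\mathbb R^2$ is dominated by a convex combination of two points $x=U(p)$ and $x'=U(p')$. Let $y_t,y'_t$ be the slot services of $p,p'$. We choose between these policies in each slot. If $Z_t$ is the service accumulated so far, put

$$a=Z_t+T(x-z)-\sum_{s\le t}y_s,\qquad b=Z_t+T(x'-z)-\sum_{s\le t}y'_s .$$

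Following $p$ from now on guarantees $Z_T-Tz\ge a$ almost surely, and following $p'$ guarantees $Z_T-Tz\ge b$. If ever $a\ge-\mathbf 1$ or $b\ge-\mathbf 1$, commit to the corresponding policy. Until then, we keep the segment $[a,b]$ intersecting $\mathbb R_+^2$, as it does initially.

Suppose we have not committed, and let $w=\theta a+(1-\theta)b\ge0$ with $\theta\in[0,1]$. After relabeling the coordinates, $a_2<-1$, $b_1<-1$ and $a_1,b_2\ge0$. With $\delta=y_{t+1}-y'_{t+1}$, the two possible next segments are $[a,b+\delta]$ and $[a-\delta,b]$.

These segments are parallel, and they have a common normal $\nu$ with positive entries. They contain $w+(1-\theta)\delta$ and $w-\theta\delta$, respectively. So $\langle\nu,\cdot\rangle\ge0$ on one of them; choose that one. Its first endpoint has negative second coordinate, hence positive first coordinate. Its other endpoint has negative first coordinate. The point between them with first coordinate zero lies in $\mathbb R^2_+$.

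If we never commit, then $Z_T-Tz$ dominates both final endpoints and is therefore nonnegative. In every case $z-\mathbf 1/T\in\mathcal R$. ∎
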